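\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Sh}{\mathcal{S}_\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Randomized Sparse Kaczmarz\\ with Minimal Dual Function Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zeng, Wang and Zhang recently introduced a quantile-based sparse Kaczmarz method with adaptive momentum and stated that it converges linearly up to a horizon. In this paper, we give a short, self-contained proof of their estimate, with the same rate, horizon and momentum term. The printed theorem lacks a rank condition and is false without one. We supply such a condition and show by counterexamples that neither of its two parts can be dropped. The proof rests on two observations. Each step gains the squared \emph{exact} residual of the sampled row, corrupted or not, and the error bound for regularized Basis Pursuit follows by maximizing the norm over a polytope. Without quantile sampling the rank condition is automatic, so the same proof covers noisy and exact systems with an arbitrary row-normalized matrix.
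\end{abstract}

\section{Introduction}

Sparse solutions of a linear system are often computed from the regularized Basis Pursuit problem
\begin{equation}\label{bp}
\min_{x\in\R^n} f(x):=\lambda\|x\|_1+\frac12\|x\|^2\quad\text{s.t.}\quad Ax=b .
\end{equation}
Throughout, $\lambda\ge0$, the matrix $A\in\R^{m\times n}$ has unit-norm rows, $b\neq0$ lies in its range, and $\hat x$ is the solution. Only a contaminated vector $\tilde b=b+c$ with $\|c\|\le\delta$ is observed.

The Quantile-RaSK-MM method of Zhang, Zeng, Wang and Zhang \cite{ZZWZ} samples a row among the $qm$ rows of smallest absolute residual and takes a heavy ball step in the dual variable. Let $D_k$ be the Bregman distance from its $k$-th iterate to $\hat x$, let $\gamma>0$ be the parameter of the method, and put $L=2\gamma+\|A\|_2^2$. The main result of that paper, \cite[Theorem 4.2]{ZZWZ}, assumes that $c$ has $\beta m$ nonzero entries and $0<\beta<q\le1-\beta$. It asserts that, with $\ell=(q-\beta)m$,
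\begin{equation}\label{main}
\E D_{k+1}\le(1-\rho_\ell)\,\E D_k+\frac{\delta^2}{4\gamma}-\frac{1}{2L}\,\E M_k,
\qquad
\rho_\ell:=\frac1{2L}\cdot\frac{\tilde\sigma_\ell^2}{qm}\cdot\frac{|\hat x|_{\min}}{|\hat x|_{\min}+2\lambda}.
\end{equation}
The constants $\tilde\sigma_\ell$ and $|\hat x|_{\min}$ are defined in \eqref{const}, and the momentum term $M_k\ge0$ in \eqref{M}.

This statement is false as printed (Example \ref{ex1}). Its proof applies an error bound to the subsystem of accepted uncorrupted rows, although the dual iterate need not lie in the span of these rows. We therefore work under the condition
\begin{equation}\tag{R}\label{R}
\text{any $qm$ rows of $A$ span the row space of $A$,}\qquad\text{and}\qquad \operatorname{rank}A\le\ell\le qm .
\end{equation}

Our contributions are the following.
\begin{enumerate}[(a)]
\item Under \eqref{R} we prove \eqref{main} for every $\gamma>0$ whenever its right-hand side is defined (see Theorem \ref{thm}). The perturbation $c$ need not be sparse. We also treat the steps at which a denominator of $M_k$ vanishes, which the proof in \cite{ZZWZ} does not address.
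\item The proof in \cite{ZZWZ} imports a duality identity, an identity for composed projections from \cite{LW}, and the error bound of \cite{SL}. It then separates corrupted from uncorrupted rows. We need neither identity and do not split the expectation. The error bound, which is the substantial ingredient, is proved in a few lines and with a better constant (see Lemma \ref{eb}). Only the textbook facts of Section \ref{tools} are quoted.
\item We show that the first part of \eqref{R} is necessary for every matrix, and that the second part cannot be omitted (see Section \ref{sec:ex}).
\end{enumerate}

\subsection{The related work}

\subsubsection{Kaczmarz methods with momentum or quantile sampling}

Linear convergence of randomized Kaczmarz is due to \cite{SV}, and that of its sparse variant to \cite{SL}. Momentum chosen by a minimal-error principle was studied in \cite{ZHSX,LW}. We take the quadratic upper bound for one step, and the view of its minimizer as a projection, from \cite{LW,ZZWZ}. Measuring progress by the exact residual is familiar from Needell's analysis of noisy Kaczmarz \cite{N}. Here it is combined with momentum at no cost in the horizon.

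Quantile sampling was proposed in \cite{HNRS} and carried over to sparse Kaczmarz in \cite{ZWZ}; see \cite{SR} for recent developments. The analysis of Steinerberger \cite{St} requires every submatrix with $(q-\beta)m$ rows to have full column rank, which is stronger than \eqref{R} with $\ell=(q-\beta)m$. We know of no treatment of \eqref{main} other than that in \cite{ZZWZ}.

\subsubsection{Error bounds}

The error bound \cite[Lemma 3.1]{SL} goes back to the restricted strong convexity estimate of Lai and Yin \cite{LY}. Their proof combines a scalar inequality for the shrinkage with the analysis of a constrained eigenvalue problem. We retain a scalar inequality of the same kind and replace the eigenvalue problem by a sign argument. That argument is classical in the theory of weighted least squares, where it bounds scaled pseudoinverses in terms of basic solutions; see \cite{Stew,T,BT}. Our observation is that it applies directly to the difference of two shrunken vectors.

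\subsection{Organization}

Section \ref{sec:pre} fixes notation, and Section \ref{sec:alg} recalls the method. The convergence proof occupies Section \ref{sec:conv}. Section \ref{sec:ex} contains the counterexamples, and Section \ref{sec:end} concludes.

\section{Notation and Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\Ran(A^T)$ for the row space of $A$. The submatrix with rows in $I$ is $A_I$, and $A_{I,J}$ is its restriction to the columns in $J$. As in \cite{ZZWZ}, the numbers $qm$ and $\beta m$ are integers, and $\sigma_{\min}$ is the smallest \emph{nonzero} singular value. Put
\begin{equation}\label{const}
\tilde\sigma_\ell:=\min\{\sigma_{\min}(A_{I,J}) : |I|=\ell,\ A_{I,J}\ne0\},
\qquad
|\hat x|_{\min}:=\min\{|\hat x_j| : \hat x_j\ne0\}.
\end{equation}
Thus $\tilde\sigma_{(q-\beta)m}$ and $\tilde\sigma_m$ are the constants $\tilde\sigma_{q-\beta,\min}(A)$ and $\tilde\sigma_{\min}(A)$ of \cite{ZZWZ}. Expectation conditional on the sampled indices $i_0,\dots,i_{k-1}$ is written $\E_k$.

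\subsection{Convex analysis tools}\label{tools}

The soft shrinkage $\Sh$ applies the nondecreasing, $1$-Lipschitz function $t\mapsto\operatorname{sign}(t)\max\{|t|-\lambda,0\}$ to each coordinate. It is the gradient of the conjugate $f^*=\frac12\|\Sh(\cdot)\|^2$. The relation $x=\Sh(x^*)$ is equivalent to $x^*\in\partial f(x)$, that is, to $x^*=x+\lambda s$ with $|s_j|\le1$ and with $s_j=\operatorname{sign}(x_j)$ whenever $x_j\ne0$. For such a pair, the Bregman distance to $\hat x$ is
\begin{equation}\label{breg}
D_f^{x^*}(x,\hat x)=f^*(x^*)-\ip{x^*}{\hat x}+f(\hat x)
=\frac12\|x-\hat x\|^2+\lambda\sum_j\bigl(|\hat x_j|-s_j\hat x_j\bigr).
\end{equation}
The Lagrange multiplier rule for \eqref{bp} (see \cite[Theorem 27.4]{Ro}) states that
\begin{equation}\label{kkt}
\hat x=\Sh(\hat x^*)\quad\text{for some }\hat x^*\in\Ran(A^T).
\end{equation}

\section{The Quantile-RaSK-MM method}\label{sec:alg}

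We recall \cite[Algorithm 1]{ZZWZ}. It starts from $y_{-1}=y_0=0\in\R^m$ and sets
\[
x_k^*=A^Ty_k,\qquad x_k=\Sh(x_k^*),\qquad D_k=D_f^{x_k^*}(x_k,\hat x).
\]
Within step $k$ we abbreviate
\[
g=Ax_k-\tilde b,\qquad r=Ax_k-b=g+c,\qquad v=y_k-y_{k-1},
\]
so that $g$ is the observed residual and $r$ is the exact one.

Let $Q_k$ be the mean of the $qm$-th and $(qm+1)$-th smallest of the numbers $|g_j|$, with $Q_k=\infty$ if $q=1$. The index $i=i_k$ is drawn uniformly from $B_k=\{j:|g_j|\le Q_k\}$. This set has $qm$ elements, or more in the event of a tie. With $u=v-v_ie_i$, the update is
\[
y_{k+1}=y_k+d,\qquad d=-\alpha_kg_ie_i+w_kv,
\]
where
\begin{align}
\alpha_k&=\frac{g_i\|v\|^2-v_i\ip gv}{Lg_i\|u\|^2}, & w_k&=-\frac{\ip gu}{L\|u\|^2} &&\text{if $g_i\neq0$ and $u\ne0$},\label{indep}\\
\alpha_k&=1, & w_k&=\frac{\ip{Lg_ie_i-g}{v}}{L\|v\|^2} &&\text{otherwise, with $w_k=0$ if $v=0$}.\label{dep}
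\end{align}
The vector $\tilde y_k=g-g_ie_i$ of \cite{ZZWZ} satisfies $\ip{\tilde y_k}{v}=\ip gu$, so the momentum term in \eqref{main} reads
\begin{equation}\label{M}
M_k=\frac{\ip gu^2}{\|v\|^2}+\frac{g_i^2v_i^2\,\ip gu^2}{\|v\|^2\,g_i^2\,\|u\|^2}.
\end{equation}
It is defined precisely in case \eqref{indep}. We extend it to case \eqref{dep} by reading $0/0$ as $0$.

\begin{lemma}\label{proj}
Let $v\ne0$, and let $P$ be the orthogonal projection onto the span of $g_ie_i$ and $v$. Then $d=-Pg/L$ and $\|Pg\|^2=g_i^2+M_k$.
\end{lemma}

\begin{proof}
In case \eqref{indep}, substitution gives $-Ld=g_ie_i+\ip gu u/\|u\|^2$. This is $Pg$, because $e_i,u$ is an orthogonal basis of the span. Moreover $M_k=\ip gu^2/\|u\|^2$, because $\|u\|^2+v_i^2=\|v\|^2$.

In case \eqref{dep}, the span is the line through $v$, so $d=-g_ie_i+P(g_ie_i)-Pg/L=-Pg/L$. If $g_i=0$, then $\|Pg\|^2=\ip gu^2/\|v\|^2=M_k$. If $u=0$, then $\|Pg\|^2=g_i^2$ and $M_k=0$.
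\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{The convergence analysis of Quantile-RaSK-MM}

We begin with the error bound.

\begin{lemma}\label{eb}
Let $I$ index $\ell$ rows that span $\Ran(A^T)$. If $x^*\in\Ran(A^T)$ and $x=\Sh(x^*)$, then
\[
D_f^{x^*}(x,\hat x)\le\Bigl(\frac12+\frac{2\lambda}{|\hat x|_{\min}}\Bigr)\|x-\hat x\|^2
\qquad\text{and}\qquad
\tilde\sigma_\ell\,\|x-\hat x\|\le\|A_I(x-\hat x)\|.
\]
\end{lemma}

\begin{proof}
Put $h=x-\hat x$. The term $|\hat x_j|-s_j\hat x_j$ in \eqref{breg} vanishes if $\hat x_j=0$ or $x_j\hat x_j>0$. Otherwise $|h_j|\ge|\hat x_j|\ge|\hat x|_{\min}$, and the term is at most $2|\hat x_j|\le2h_j^2/|\hat x|_{\min}$. This proves the first inequality.

For the second, assume $h\neq0$ and let $p=x^*-\hat x^*\in\Ran(A^T)=\Ran(A_I^T)$, with $\hat x^*$ from \eqref{kkt}. The shrinkage is nondecreasing, so $p_jh_j>0$ whenever $h_j\ne0$. Consider the polyhedron
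\[
K=\{z\in\R^n : A_Iz=A_Ih,\ \operatorname{supp}z\subset\operatorname{supp}h,\ z_jh_j\ge0\text{ for all }j\}.
\]
It contains $h$, and it is bounded because $\sum_{j\in\operatorname{supp}h}|p_j||z_j|=\ip pz=\ip ph$ on $K$. Let $z\in K$ have maximal norm, and let $J=\operatorname{supp}z$. If $A_I\eta=0$ for some $\eta\ne0$ supported in $J$, then $z\pm\varepsilon\eta\in K$ for small $\varepsilon>0$, and one of these two vectors is longer than $z$. Hence $A_{I,J}$ is injective, and
\[
\tilde\sigma_\ell\|h\|\le\tilde\sigma_\ell\|z\|\le\|A_Iz\|=\|A_Ih\|.\qedhere
\]
\end{proof}

Next we estimate one step. Call it \emph{exceptional} if $c_i\neq0$ and $g_iv=0$, and \emph{ordinary} otherwise. Every step at which \eqref{M} has nonzero denominators is ordinary, so exceptional steps lie outside the statement of \cite{ZZWZ}. To cover them too, put
\[
(\gamma_k,M_k')=
\begin{cases}
(\gamma,\ M_k)&\text{at an ordinary step},\\
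(\min\{\gamma,\tfrac12\},\ 0)&\text{at an exceptional step}.
\end{cases}
\]

\begin{lemma}\label{step}
Every step satisfies
\[
D_{k+1}-D_k\le-\frac{r_i^2+M_k'}{2L}+\frac{\delta^2}{4\gamma_k}.
\]
\end{lemma}

\begin{proof}
As a function of $x^*$, the distance \eqref{breg} has the $1$-Lipschitz gradient $\Sh(x^*)-\hat x$. Therefore
\begin{equation}\label{descent}
D_{k+1}-D_k\le\ip rd+\tfrac12\|A^Td\|^2 .
\end{equation}
Let $v\ne0$. Lemma \ref{proj} gives $\ip gd=-L\|d\|^2$. Inserting $r=g+c$ and $\|A\|_2^2=L-2\gamma$, we obtain
\begin{equation}\label{split}
D_{k+1}-D_k\le-\frac L2\|d\|^2+\sum_j\bigl(c_jd_j-\gamma d_j^2\bigr).
\end{equation}
At an ordinary step, either $c_i=0$ or $e_i$ lies in the range of $P$. In both cases $c_id_i=-c_ig_i/L$. Bound the $i$-th summand by this number and every other summand by $c_j^2/(4\gamma)$. Since $L^2\|d\|^2=g_i^2+M_k$, it follows that
\[
D_{k+1}-D_k\le-\frac{g_i^2+2c_ig_i+M_k}{2L}+\sum_{j\ne i}\frac{c_j^2}{4\gamma}
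=-\frac{r_i^2+M_k}{2L}+\frac{c_i^2}{2L}+\sum_{j\ne i}\frac{c_j^2}{4\gamma}.
\]
As $2L\ge4\gamma$, this is the required bound.

Two degenerate cases remain, for which we use $L\ge2\gamma+1$. If $v\ne0$ and the step is exceptional, then $r_i^2=c_i^2\le\delta^2$ and $L\ge4\gamma_k$. Hence \eqref{split} gives
\[
D_{k+1}-D_k\le\ip cd-\frac L2\|d\|^2\le\frac{\delta^2}{2L}\le-\frac{r_i^2}{2L}+\frac{\delta^2}{4\gamma_k}.
\]
If $v=0$, then $M_k'=0$ and $d=-g_ie_i$, so the right-hand side of \eqref{descent} equals $(c_i^2-r_i^2)/2$. This suffices, since $L\ge1$ and either $c_i=0$ or $\gamma_k\le\frac12$.
\end{proof}

The theorem now follows by averaging.

\begin{theorem}\label{thm}
Let $\|\tilde b-b\|\le\delta$ and $\gamma>0$, and assume \eqref{R}. Then for every $k\ge0$ the iterates of Quantile-RaSK-MM satisfy
\begin{equation}\label{general}
\E D_{k+1}\le(1-\rho_\ell)\,\E D_k+\E\frac{\delta^2}{4\gamma_k}-\frac1{2L}\,\E M_k' .
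\end{equation}
In particular, \eqref{main} holds whenever step $k$ is almost surely ordinary, and hence whenever the denominators in \eqref{M} are almost surely nonzero. The choice $\ell=(q-\beta)m$ gives the estimate of \cite[Theorem 4.2]{ZZWZ}.
\end{theorem}

\begin{proof}
Fix $i_0,\dots,i_{k-1}$, and let $B\subset B_k$ consist of $qm$ indices with the smallest values of $r_j^2$. By \eqref{R}, $B$ contains a set $I$ of $\ell$ indices whose rows span $\Ran(A^T)$. Since $r=A(x_k-\hat x)$, Lemma \ref{eb} yields
\[
\E_k\,r_{i_k}^2\ge\frac1{qm}\sum_{j\in B}r_j^2\ge\frac{\|A_I(x_k-\hat x)\|^2}{qm}
\ge\frac{\tilde\sigma_\ell^2}{qm}\cdot\frac{|\hat x|_{\min}}{\frac12|\hat x|_{\min}+2\lambda}\,D_k\ge2L\rho_\ell D_k .
\]
Taking expectations in Lemma \ref{step} gives \eqref{general}.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item For $\gamma\le\frac12$, which includes the values $0.01$ and $0.1$ used in \cite{ZZWZ}, we have $\gamma_k=\gamma$ at every step. For arbitrary $\gamma>0$, iterating \eqref{general} and using $0<\rho_\ell\le\frac12$ gives
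\[
\E D_k\le(1-\rho_\ell)^kf(\hat x)+\frac{\delta^2}{4\rho_\ell\min\{\gamma,\frac12\}}.
\]
\item The proof permits $\frac12|\hat x|_{\min}+2\lambda$ in place of $|\hat x|_{\min}+2\lambda$ in $\rho_\ell$. If only the first part of \eqref{R} is known, the theorem still applies with $\ell=qm$.
\end{enumerate}
\end{remark}

\subsection{The convergence analysis of RaSK-MM}

RaSK-MM is the case $q=1$. With $\ell=m$, condition \eqref{R} then holds for every $A$, so Theorem \ref{thm} contains the estimate for noisy systems in \cite[Theorem 4.3]{ZZWZ}. For exact systems $c=0$, and all steps are ordinary. We may then take $\gamma=0$, because the sum in \eqref{split} vanishes. This gives \eqref{main} without the term $\delta^2/(4\gamma)$, which is \cite[Theorem 4.4]{ZZWZ}.

\section{Counterexamples}\label{sec:ex}

The first example meets all hypotheses of \cite[Theorem 4.2]{ZZWZ} and violates its conclusion. The matrix has full column rank, exactly $qm$ rows are accepted, and no denominator vanishes at the step in question.

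\begin{example}\label{ex1}
Let $\lambda=30$, $\beta=\frac15$, $q=\frac25$, $\delta=1$, $T\ge60$, and let $\gamma>0$ be arbitrary. Take
\[
A=\begin{pmatrix}3/5&4/5&0\\3/5&4/5&0\\0&1&0\\0&1&0\\0&0&1\end{pmatrix},\qquad
\hat x=\begin{pmatrix}46/3\\51\\T\end{pmatrix},\qquad
b=\begin{pmatrix}50\\50\\51\\51\\T\end{pmatrix},\qquad
\tilde b=b+e_5 .
\]
Then $B_0=\{1,2\}$, $y_1=50e_{i_0}$ and $x_1=(0,10,0)^T$. At $k=1$ we have $g=-(42,42,41,41,T+1)^T$ and $B_1=\{3,4\}$. Case \eqref{indep} therefore occurs surely, with $d=(41e_{i_1}+42e_{i_0})/L$. Neither $\rho_1>0$ nor
\[
D_2-D_1=f^*(x_2^*)-f^*(x_1^*)-\ip db
\]
depends on $T$, whereas $D_1\ge T^2/2$. Estimate \eqref{main} would give $\rho_1\E D_1\le\E(D_1-D_2)+1/(4\gamma)$, which is false for large $T$.
\end{example}

\begin{example}[The first part of \eqref{R} is necessary]
Let $\lambda\ge0$ and $0<\beta<q\le1-\beta$. Let $A$ be any matrix with a set $I$ of $qm$ rows that do not span $\Ran(A^T)$, for instance any matrix of full row rank. Choose $z$ with $A_Iz=0$ and $b:=Az\ne0$, and corrupt $\beta m$ entries outside $I$. At $x=0$ at least $qm$ residuals vanish, so only rows of zero residual are accepted. Thus $y_k=0$ and $D_k=f(\hat x)>0$ for all $k$, however small $\delta$ is. No estimate $\E D_{k+1}\le(1-\rho)\E D_k+C\delta^2$ can hold with $\rho>0$ and $C$ independent of the corruption.
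\end{example}

\begin{example}[The second part of \eqref{R} cannot be omitted]
Let $m=3$, $n=2$, $\lambda=0$, $\beta=\frac13$, $q=\frac23$ and $\hat x=(1,-1)^T$, so that $\ell=(q-\beta)m=1$. Take pairwise independent unit rows tending to $(1,1)/\sqrt2$, and let $\delta\to0$. Any two rows span $\R^2$, and $\tilde b\to0$. Since $\|d\|\le\|g\|$ at every step, induction gives $y_k\to0$ and $D_k\to1$ for each fixed $k$. But $\tilde\sigma_1\to1/\sqrt2$, so $\rho_1$ stays away from zero and \eqref{main} fails.
\end{example}

\begin{example}[Exceptional steps need a modified horizon]
Let $A=(1,1,1)^T$, $\hat x=1$, $\tilde b=(1,1,-1)^T$, $\delta=2$, $\lambda=0$, $\beta=\frac13$ and $q=\frac23$. Condition \eqref{R} holds with $\ell=1$. All rows are accepted at $k=0$, so $D_0=\frac12$ and $\E D_1=\frac23$. For $\gamma\ge6$ one therefore cannot replace $\gamma_0$ by $\gamma$ in \eqref{general}.
\end{example}

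\section{Conclusion}\label{sec:end}

Once the missing rank condition is supplied, the convergence estimate for Quantile-RaSK-MM follows from completing a square in the sampled coordinate and maximizing the norm over a polytope. The argument uses the quantile rule only through the bound $|B_k|\ge qm$, and it does not use the sparsity of the corruption. The accurate recovery reported in \cite{ZZWZ} for corrupted underdetermined systems lies outside \eqref{R}, and an explanation of it will require assumptions on the right-hand side.

\end{document}
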